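# On the Horizon Dependence of the Scenario-Tree Optimal-Value Error for Problems Driven by Random Walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keutchayan, Munger and Gendreau bound the optimal-value error of a scenario tree by a weighted sum of absolute node discretization errors. This sum can grow linearly with the number $T$ of stages. We consider problems, convex or not, whose constraints are deterministic and whose revenue is Lipschitz in the data path for the maximum norm. For Markov data with nonexpansive dynamics, we refine their bound by letting each node carry a family of measures in place of a point. We then take the data to be a random walk whose increments are identically distributed, with an exponential moment and a nonsingular covariance. If all nodes use one rule that matches the moments of the increments up to order $k\ge2$, the error is $O(T^{\gamma_k}\ln^3T)$, where $\gamma_k=1/((k-1)2^{k+1}+2)$. The exponent is optimal for this class whenever some moment of order $k+1$ is not matched. The nested distance of such a tree is at least of order $\sqrt T$. For Brownian motion on $[0,1]$ and the binomial tree with $T$ steps, the worst-case error in the class is $T^{-8/17}$ up to logarithmic factors.

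**Keywords.** Multistage stochastic programming, scenario trees, moment matching, error bounds, causal transport.

## 1 Introduction

Multistage stochastic programs are commonly solved on a scenario tree, which replaces each conditional distribution of the data by a few weighted points. The number of scenarios is the product of the branching numbers, so a long horizon leaves room for very few points per node. Each node then makes an appreciable error, and the quality of the tree depends on how these errors accumulate.

Keutchayan, Munger and Gendreau [11, Theorem 4.3 and Corollary 4.5] proved that the optimal-value error $\Delta Q$ satisfies

$$
|\Delta Q|\le\sum_{n}W^n\max_{u}|\mathrm E^n_{\rm disc}(u)|\le\sum_nW^n\,\mathrm E^n_{\rm wc}(\mathcal G^n).\tag{1}
$$

The sums run over the non-leaf nodes, and $W^n$ is the weight of node $n$. The term $\mathrm E^n_{\rm disc}(u)$ is the error made in integrating the recourse function at $n$, where $u$ ranges over the stagewise combinations of the true and the approximate optimal policies. The term $\mathrm E^n_{\rm wc}(\mathcal G^n)$ is the worst-case integration error in a set $\mathcal G^n$ that contains these recourse functions. Keutchayan et al. [12] use the bound to design trees. Bruneel et al. [6] give an exact nodewise formula for a different error, caused by coarsening the information under a fixed distribution.

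A second approach uses distances between processes; see Heitsch et al. [8] and, for the nested distance, Pflug and Pichler [16]. The recent estimates of Pflug and Pichler [17] again add one error per stage. Javeed and Milz [10] study ordinary and antithetic sampling under time refinement. For binomial approximations with $T$ steps, Kifer [13] obtained the rate $T^{-1/4}(\ln T)^{3/4}$ for path-dependent game options, and Bartl et al. [2] proved a Donsker theorem in an adapted distance.

Trees are often built by matching moments, as proposed by Høyland and Wallace [9]. We show that both (1) and the nested distance can greatly overestimate their error. We assume deterministic constraints and a revenue that is Lipschitz in the data for the maximum norm. Our first result, Theorem 3.4, is a bound by *smoothed* node errors for nonexpansive Markov data. Without smoothing it gives back (1). Our second result concerns random walks with light-tailed, nondegenerate increments. If the tree uses one rule per stage and matches $k\ge2$ moments, a suitable smoothing bounds $|\Delta Q|$ by a multiple of $T^{\gamma_k}\ln^3T$ (Theorem 4.5), where

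$$
\gamma_k=\frac1{2a_k},\qquad a_k=\sum_{j=1}^kj2^{j-1}=(k-1)2^k+1.\tag{2}
$$

If some moment of order $k+1$ is not matched, no bound valid for the whole class has a smaller exponent (Theorem 5.2). For a fixed increment law and a fixed inexact rule, the bounds compare as follows.

| Bound | Growth in $T$ |
|---|---|
| Inequality (1), worst-case form | $T$ |
| Nested distance | at least $T^{1/2}$ |
| Theorem 4.5, two moments matched | $T^{1/10}\ln^3T$ |
| Theorem 4.5, three moments matched | $T^{1/34}\ln^3T$ |
| Theorem 4.5, five moments matched | $T^{1/258}\ln^3T$ |

Three ideas are borrowed. The envelopes of Section 3 are a discrete form of the shaking method of Krylov [15]. A smoothing with zero defect is an intertwining in the spirit of Rogers and Pitman [18]. The duality step of Section 5 follows Blackwell [5] and the theory of causal transport; see Backhoff et al. [1]. The new ingredients are a feedback control of the moments of the smoothing measures and a matching obstruction to any such control.

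Section 2 sets up the problem and evaluates the earlier bounds. Section 3 derives the bound by smoothed node errors. Sections 4 and 5 prove the upper and lower bounds for moment-matching trees, and Section 6 concludes.

## 2 Preliminaries

The stages are $0,\dots,T$, with $T\ge2$. For a path $\xi=(\xi_0,\dots,\xi_T)$ in $\mathbb R^d$, we write $\xi_{..t}=(\xi_0,\dots,\xi_t)$ and $\|\xi_{..t}\|=\max_{l\le t}|\xi_l|$, where $|\cdot|$ is the Euclidean norm. The mass of a nonnegative measure $\pi$ is $|\pi|$. For a signed measure $e$ with zero mass and a finite first moment,

$$
\|e\|_{\rm KR}=\sup\Big\{\int\psi\,de:\ \psi\text{ is 1-Lipschitz}\Big\}.
$$

### 2.1 Stochastic programming problem formulation

**Condition 1.** The feasible decision sequences $y=(y_0,\dots,y_T)$ form a non-empty compact set $Z_T\subset\mathbb R^{s(T+1)}$ that does not depend on the data.

We denote by $Z_t$ the projection of $Z_T$ on the stages $0,\dots,t$.

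**Condition 2.** For every $\xi\in\mathbb R^{d(T+1)}$, the revenue $q(\cdot\,;\xi)$ is bounded and upper semi-continuous on $Z_T$. Moreover, $|q(y;\xi)-q(y;\xi')|\le L\|\xi-\xi'\|$ for all $y,\xi,\xi'$.

Integer decisions are allowed. Condition 2 covers time averages of Lipschitz revenues, revenues collected at a date chosen by the decision maker, and peak costs such as the largest backlog of cumulative demand over cumulative supply.

**Condition 3.** The data satisfy $\boldsymbol\xi_0=0$ and $\boldsymbol\xi_t=\varphi_t(\boldsymbol\xi_{t-1},\boldsymbol\eta_t)$. The $\boldsymbol\eta_t$ are independent, each $\varphi_t$ is Borel and 1-Lipschitz in its first argument, and $\mathbb E|\varphi_t(0,\boldsymbol\eta_t)|<\infty$.

We denote by $P_t(z,\cdot)$ the law of $\varphi_t(z,\boldsymbol\eta_t)$. The data form a *random walk* if $\varphi_t(z,\eta)=z+\eta$, and $\mu_t$ then denotes the law of $\boldsymbol\eta_t$.

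The recourse functions $V_t$ and the expected recourse functions $F_t$ are defined for every history by $F_T=q$ and

$$
V_t(y_{..t-1};\xi_{..t})=\max_{y_t:\,y_{..t}\in Z_t}F_t(y_{..t};\xi_{..t}),\tag{3}
$$

$$
F_t(y_{..t};\xi_{..t})=\int V_{t+1}(y_{..t};\xi_{..t},z)\,P_{t+1}(\xi_t,dz).\tag{4}
$$

Backward induction shows that they are $L$-Lipschitz in $\xi_{..t}$. By compactness and Fatou's lemma, they are also bounded and upper semi-continuous in the decisions. The optimal value is $v=V_0(0)$.

### 2.2 Decision policy formulation

A *policy* is a sequence $x$ of Borel functions $x_t(\xi_{..t})$ such that $x(\xi)\in Z_T$ for every $\xi$. It can be run on any data process. By measurable selection (Bertsekas and Shreve [4, Proposition 7.33]), some policy $x^*$ attains the maximum in (3) along every path, and $v=\mathbb E\,q(x^*(\boldsymbol\xi);\boldsymbol\xi)$.

### 2.3 Scenario-tree formulation

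A scenario tree has a finite node set $\mathcal N$, and $\mathcal N_t$ is the set of its stage-$t$ nodes. Node $n$ carries a point $\zeta^n\in\mathbb R^d$, equal to $0$ at the root, and has the history $\zeta^{..n}$. Its children $m\in\mathcal C(n)$ carry distinct points and positive weights $w^m$ that sum to one. The product of the weights on the path to $n$ is $W^n$. The *rule* at $n$ is the law

$$
\nu^n=\sum_{m\in\mathcal C(n)}w^m\delta_{\zeta^m-\zeta^n}.
$$

Moving down the tree according to the weights defines the *scenario process* $\boldsymbol\zeta$. Let $\widehat v$ be the maximum of $\mathbb E\,q(x(\boldsymbol\zeta);\boldsymbol\zeta)$ over all policies, attained at $\widehat x$. The optimal-value error is $\Delta Q=\widehat v-v$. The node discretization error of [11] at $n\in\mathcal N_t$ is

$$
\mathrm E^n_{\rm disc}(x)=\sum_{m\in\mathcal C(n)}w^mV_{t+1}(y_{..t};\zeta^{..m})-F_t(y_{..t};\zeta^{..n}),\qquad y_{..t}=x_{..t}(\zeta^{..n}).
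$$

**Remark 2.1.** Consider a random walk with increment law $\mu$ and a tree that uses at every node a rule $\nu$ with the same mean. Put $\omega=\|\mu-\nu\|_{\rm KR}$.

(a) Taking $q=f(\xi_{t+1})$ shows that every $L$-Lipschitz function $f$ occurs as a recourse function. With sets $\mathcal G^n$ valid for the whole class, the right-hand side of (1) is therefore at least $L\omega T$.

(b) The middle term of (1) can be linear in $T$ too. Let $\mu$ be the centered binomial law with parameters $(4,\frac12)$, and let $\nu$ be uniform on $\{-1,1\}$. These laws share three moments. Let $\tau$ be the first stage with $|\eta_\tau|\ne1$, and set

$$
q=\frac L2\sum_{t=1}^{\min(\tau,T)}(-1)^t\Big(\mathbf 1\{|\eta_t|=1\}-\frac12\Big).
$$

Since $|q|\le L/2$, this function is $L$-Lipschitz on integer paths, and it has an $L$-Lipschitz extension. The summands are martingale differences under the true law. Hence $|\mathrm E^n_{\rm disc}|=L/4$ at every non-leaf node, and the middle term of (1) equals $LT/4$.

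(c) The nested distance for the norm $\|\cdot\|$ is the infimum of $\mathbb E\|\boldsymbol\xi-\boldsymbol\zeta\|$ over the couplings in which, given the joint past, the two increments have the laws $\mu$ and $\nu$. The difference $\boldsymbol\xi-\boldsymbol\zeta$ is then a martingale whose increments $X_t$ satisfy $\mathbb E|X_t|\ge\omega$. The inequality of Davis [7] and the Cauchy–Schwarz inequality give

$$
\mathbb E\|\boldsymbol\xi-\boldsymbol\zeta\|\ge c_d\,\mathbb E\Big(\sum_t|X_t|^2\Big)^{1/2}\ge c_d\,\omega\sqrt T.
$$

## 3 Bound by smoothed node errors

This section leads to Theorem 3.4, in which each point of the tree is spread into a family of measures. Spreading changes all the node errors, but it is paid for only at the root and at the leaves.

We will later exchange the roles of the true process and the tree. We therefore let $\boldsymbol\zeta$ be any integrable process with $\boldsymbol\zeta_0=0$.

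**Definition 3.1 (Smoothing).** *A smoothing of $\boldsymbol\zeta$ consists of finitely many layers. Layer $i$ has a radius $\varrho_i\ge0$ and, for each $t$, a nonnegative measure $\pi^i_t$ on $\mathbb R^d$ that is a measurable function of $\boldsymbol\zeta_{..t}$. We require that:*

*(i) $\pi^i_t$ is carried by the closed ball with center $\boldsymbol\zeta_t$ and radius $\varrho_i$;*

*(ii) $\sum_i|\pi^i_t|=1$;*

*(iii) each mass $|\pi^i_t|$ is a martingale in the filtration of $\boldsymbol\zeta$.*

*The width of the smoothing is $\bar\varrho=\sum_i\varrho_i|\pi^i_0|$. Its defects are the signed measures*

$$
e^i_t=\mathbb E[\pi^i_{t+1}\mid\boldsymbol\zeta_{..t}]-\pi^i_tP_{t+1}.
$$

The defects have zero mass by (iii). The *trivial smoothing* has one layer, with radius $0$ and $\pi_t=\delta_{\boldsymbol\zeta_t}$.

For $\varrho\ge0$, define the lower envelope

$$
V^\varrho_t(y_{..t-1};\zeta_{..t-1},z)=\inf\big\{V_t(y_{..t-1};\xi_{..t-1},z):\ \|\xi_{..t-1}-\zeta_{..t-1}\|\le\varrho\big\},
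$$

and define $F_t^\varrho$ from $F_t$ in the same way. At stage $0$, the envelopes are $V_0$ and $F_0$. The envelopes are upper semi-continuous and grow at most linearly in the data, so the expectations below are finite.

**Definition 3.2 (Smoothed node error).** *For a policy $x$ and a stage $t<T$, let*

$$
\mathrm E_t(x)=\sum_i\int V^{\varrho_i}_{t+1}\big(x_{..t}(\boldsymbol\zeta_{..t});\boldsymbol\zeta_{..t},z\big)\,e^i_t(dz).
$$

*On a tree, $\mathrm E^n_{\rm sm}(x)$ denotes its value at the node $n\in\mathcal N_t$.*

**Lemma 3.3.** *Let $y_{..t}\in Z_t$.*

*(a) The envelopes are $L$-Lipschitz in $z$, and $F^\varrho_t(y_{..t};\cdot)\le V^\varrho_t(y_{..t-1};\cdot)$.*

*(b) If $t<T$ and $|z-\zeta_t|\le\varrho$, then*

$$
\int V^\varrho_{t+1}(y_{..t};\zeta_{..t},z')\,P_{t+1}(z,dz')\le F^\varrho_t(y_{..t};\zeta_{..t-1},z).
$$

*Proof.* The properties in (a) hold for $F_t$ and $V_t$ and are preserved by infima. For (b), take any $\xi_{..t-1}$ within distance $\varrho$ of $\zeta_{..t-1}$. The history $(\xi_{..t-1},z)$ is within distance $\varrho$ of $\zeta_{..t}$, so

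$$
V^\varrho_{t+1}(y_{..t};\zeta_{..t},z')\le V_{t+1}(y_{..t};\xi_{..t-1},z,z').
$$

Integrate in $z'$, use (4), and take the infimum over $\xi_{..t-1}$. □

**Theorem 3.4.** *Under Conditions 1–3, every smoothing of $\boldsymbol\zeta$ and every policy $x$ satisfy*

$$
\mathbb E\,q(x(\boldsymbol\zeta);\boldsymbol\zeta)-v\le2L\bar\varrho+\sum_{t=0}^{T-1}\mathbb E\,[\mathrm E_t(x)].\tag{5}
$$

*In particular, for every scenario tree and every smoothing of it,*

$$
\Delta Q\le2L\bar\varrho+\sum_{n\in\mathcal N\setminus\mathcal N_T}W^n\,\mathrm E^n_{\rm sm}(\widehat x).\tag{6}
$$

*Proof.* Write $y=x(\boldsymbol\zeta)$ and

$$
\alpha_t=\mathbb E\sum_i\int V_t^{\varrho_i}(y_{..t-1};\boldsymbol\zeta_{..t-1},z)\,\pi^i_t(dz),\qquad
\beta_t=\mathbb E\sum_i\int F_t^{\varrho_i}(y_{..t};\boldsymbol\zeta_{..t-1},z)\,\pi^i_t(dz).
$$

Lemma 3.3(a) gives $\beta_t\le\alpha_t$. The integrands in $\alpha_{t+1}$ are determined by $\boldsymbol\zeta_{..t}$, so we may replace $\pi^i_{t+1}$ there by its conditional mean $\pi^i_tP_{t+1}+e^i_t$. Property (i) and Lemma 3.3(b) then give

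$$
\alpha_{t+1}\le\beta_t+\mathbb E\,[\mathrm E_t(x)].
$$

Hence $\beta_T\le\alpha_0+\sum_t\mathbb E\,[\mathrm E_t(x)]$.

At the root, (i) and (ii) give $\alpha_0\le v+L\bar\varrho$. At the last stage, $F_T^{\varrho_i}\ge q(y;\boldsymbol\zeta)-L\varrho_i$ on the support of $\pi^i_T$. By (ii) and (iii), it follows that $\beta_T\ge\mathbb E\,q(y;\boldsymbol\zeta)-L\bar\varrho$. This proves (5), and (6) is the case $x=\widehat x$. □

**Remark 3.5.** For the trivial smoothing, $\mathrm E^n_{\rm sm}=\mathrm E^n_{\rm disc}$. If moreover $x=x^*$, every step of the proof is an equality. Since $x^*$ earns at most $\widehat v$ on the tree,

$$
\sum_nW^n\,\mathrm E^n_{\rm disc}(x^*)\le\Delta Q\le\sum_nW^n\,\mathrm E^n_{\rm disc}(\widehat x).
$$

These inequalities imply (1). The second one can also be read from the decomposition in [11, Theorem 3.5].

### Bound in terms of worst-case integration errors

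The quantity $\|e^i_t\|_{\rm KR}$ is the worst-case integration error of layer $i$ over the 1-Lipschitz functions. It yields a figure of merit that involves the revenue only through $L$.

**Corollary 3.6.** *Under Conditions 1–3, the left-hand side of (5) is at most $L\mathcal M$, where*

$$
\mathcal M=2\bar\varrho+\sum_{t=0}^{T-1}\mathbb E\sum_i\|e^i_t\|_{\rm KR}.\tag{7}
$$

*Proof.* By Lemma 3.3(a), $\mathrm E_t(x)\le L\sum_i\|e^i_t\|_{\rm KR}$. □

For the trivial smoothing of a tree, $L\mathcal M$ is the right-hand side of (1) with the sets of $L$-Lipschitz functions.

## 4 Upper bound for moment-matching trees

We now prove Theorem 4.5 by constructing a smoothing for which (7) is small. The moments may be matched globally or cell by cell.

**Definition 4.1 (Matched laws).** *Let $h,\lambda>0$. Two laws $\mu$ and $\nu$ on $\mathbb R^d$ are $(k,h,\lambda)$-matched if they give the same mass to each cell of some finite Borel partition and, on each cell $S$ of positive mass, their conditional laws satisfy the following:*

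*(i) they have the same moments of total degree at most $k$;*

*(ii) their covariance is at least $\lambda h^2\,\mathrm{Id}$;*

*(iii) both give $\exp(|z-m_S|/h)$ a mean of at most $3$, where $m_S$ is their common mean.*

The relation is symmetric. If two laws have a finite exponential moment, a nonsingular covariance and equal moments up to order $k$, they are matched for some $h$ and $\lambda$, with a single cell.

The idea of the construction is as follows. For the defect to be negligible, the smoothing measure must absorb the mismatch of order $k+1$ at each stage. It can do so if its moment of order $k$ fluctuates with the increment of $\boldsymbol\zeta$. Keeping that moment bounded requires a restoring drift, which is obtained from much smaller fluctuations of the moment of order $k-1$. This continues down to the mass, and each step squares the size of the fluctuations. The fluctuations of the mass are passed on to wider and lighter layers.

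Throughout this section, $k\ge2$, $a=a_k$ and $K=k+8a$. The constants $C,C_0,C_1,C_2$ depend only on $d$, $k$ and $\lambda$. Polynomials are in the variable $u\in\mathbb R^d$ and have degree at most $K$. We write $\|f\|_j$ for the largest absolute coefficient of $f$ in degrees at most $j$, with $\|f\|_j=0$ if $j<0$. The sign $\equiv$ means that two power series agree up to degree $K$.

In the next two lemmas, $\mu$ and $\nu$ are centered laws that are $(k,1,\lambda)$-matched with a single cell.

**Lemma 4.2.** *Let $\Pi$ and $B$ be polynomials with $B(0)=0$. There are polynomials $N^z$, measurable in $z$ and linear in $(\Pi,B)$, such that $\int N^z\nu(dz)=0$,*

$$
\int e^{z\cdot u}(\Pi+B+N^z)(u)\,\nu(dz)\equiv\Pi(u)\int e^{z\cdot u}\mu(dz),\tag{8}
$$

*and, for all $z$ and $0\le j\le K$,*

$$
\|N^z\|_j\le C_0\big(\|\Pi\|_{j-k}+\|B\|_{j+1}\big),\qquad C_0\ge1.\tag{9}
$$

*Proof.* By the exponential moment bound, there is an $\ell=\ell(\lambda)$ such that $\Sigma=\int_{|z|\le\ell}zz^\top\nu(dz)\succeq\frac\lambda2\mathrm{Id}$. Set

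$$
g(z)=\Sigma^{-1}\Big(z\mathbf 1\{|z|\le\ell\}-\int_{|z'|\le\ell}z'\,\nu(dz')\Big).
$$

Then $|g|\le C$, $\int g\,d\nu=0$ and $\int g(z)z^\top\nu(dz)=\mathrm{Id}$. Thus $G(u)=\int g(z)e^{z\cdot u}\nu(dz)$ equals $u$ plus terms of degree at least two.

Let $M_\mu$ and $M_\nu$ be the moment generating series. Their coefficients up to degree $K$, and those of $G$, are bounded by $C$. We look for $N^z=A\cdot g(z)$, where $A$ is a vector of polynomials. Equation (8) becomes

$$
A\cdot G\equiv f,\qquad f=\Pi\,(M_\mu-M_\nu)-BM_\nu .
$$

Note that $f(0)=0$. With subscripts denoting homogeneous parts, define successively, for $j=0,\dots,K-1$,

$$
H_{j+1}=f_{j+1}-\sum_{l<j}A_l\cdot G_{j+1-l},\qquad A_j=\frac{\nabla H_{j+1}}{j+1}.
$$

Euler's identity gives $u\cdot A_j=H_{j+1}$, so $A=\sum_{j<K}A_j$ solves the equation. By induction, the coefficients of $A_j$ are at most $C\|f\|_{j+1}$ in absolute value. Since $M_\mu-M_\nu$ has no terms of degree at most $k$, we have $\|f\|_{j+1}\le C(\|\Pi\|_{j-k}+\|B\|_{j+1})$. This proves (9). □

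We turn polynomials into measures by an expansion of Gram–Charlier type. Let $p$ be the probability density proportional to $\exp(-\sqrt{1+|z|^2})$. Every derivative of positive order of the exponent is bounded, so

$$
\sum_{|\alpha|\le K}|\partial^\alpha p|\le C_2\,p,\qquad C_2\ge1.\tag{10}
$$

Put $p_R(z)=R^{-d}p(z/R)$. For $f=\sum_\alpha f_\alpha u^\alpha$, let $[f]_R$ be the signed measure with density $\sum_\alpha f_\alpha(-\partial)^\alpha p_R$. Its total mass is $f(0)$.

**Lemma 4.3.** *Let $f$ and $f^z$ be polynomials whose coefficients are bounded by $M$, with $f^z$ measurable in $z$. If $\int e^{z\cdot u}f^z(u)\,\nu(dz)\equiv f(u)\int e^{z\cdot u}\mu(dz)$, then*

$$
\Big\|\int\delta_z*[f^z]_R\,\nu(dz)-\mu*[f]_R\Big\|_{\rm KR}\le CMR^{-K}.
$$

*Proof.* Let $\psi$ be 1-Lipschitz and put $\psi_R(z)=\int\psi(z+z')p_R(z')\,dz'$. The derivatives of $\psi_R$ of order $K+1$ are bounded by $C_2R^{-K}$, as one sees by placing one derivative on $\psi$ and the others on $p_R$. Moreover,

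$$
\int\psi\,d(\delta_z*[f]_R)=f(\partial)\psi_R(z).
$$

Expand each $\partial^\alpha\psi_R$ at $0$ to order $K-|\alpha|$. The right-hand side becomes $\tilde f(\partial)\psi_R(0)$, where $\tilde f$ is the truncation of $e^{z\cdot u}f(u)$ at degree $K$, plus a remainder bounded by $CM(1+|z|)^{K+1}R^{-K}$. The same holds for $f^z$. After integration against $\mu$ and $\nu$ respectively, the main terms cancel by hypothesis and the remainders contribute at most $CMR^{-K}$. □

**Lemma 4.4.** *Let $\boldsymbol\xi$ be a random walk. Suppose that, for each $t$, the conditional law of $\boldsymbol\zeta_{t+1}-\boldsymbol\zeta_t$ given $\boldsymbol\zeta_{..t}$ ranges over finitely many laws, each $(k,1,\lambda)$-matched with $\mu_{t+1}$. Then $\boldsymbol\zeta$ has a smoothing with $\mathcal M\le CT^{\gamma_k}\ln^3T$.*

*Proof.* Set

$$
C_1=3C_0,\qquad\theta=\frac1{12C_2},\qquad\Lambda=\frac{6C_1^2}{\theta^2}\ln T,\qquad\rho=\Lambda T^{\gamma_k}.
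$$

By Definition 4.1(iii) and Jensen's inequality, two $(k,1,\lambda)$-matched laws are within $2\ln3<3$ of each other in $\|\cdot\|_{\rm KR}$. The trivial smoothing thus has $\mathcal M\le3T$, which settles all bounded values of $T$. We may therefore assume that $\rho\ge\Lambda^2$.

*Step 1: scales.* Let $I=\lceil\log_2T\rceil$ and $R_i=2^i\rho$ for $0\le i\le I$. For a given $i$, write $R=R_i$ and define the ranges

$$
r_j=\rho R^{j-1}\quad(0\le j\le k),\qquad r_j=r_kR^{3(j-k)/4}\quad(k<j\le K),
$$

and the step sizes

$$
\sigma_j=r_{j-k}\quad(k<j\le K),\qquad\sigma_k=1,\qquad\sigma_{j-1}=\frac{\Lambda\sigma_j^2}{r_j}\quad(1\le j\le k).
$$

Their dependence on $i$ is left implicit. Note that $r_0=2^{-i}$ and $r_j\le2^{-i}R^j$. We claim that

$$
\sigma_{j-1}\le\sigma_j\quad\text{and}\quad\Lambda\sigma_j^2\le\sigma_{j-1}r_j\quad(1\le j\le K),\qquad\sigma_0\le\frac{r_0}{\Lambda\sqrt T}.\tag{11}
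$$

For $1\le j\le k$, the second inequality is an equality. The first follows by downward induction from $r_j\ge\rho\ge\Lambda$ and $\sigma_k=1$.

For $j>k$, we have $1\le\sigma_j/\sigma_{j-1}\le R$ and $r_j/\sigma_j\ge R^{3k/4}\ge R^{3/2}\ge\Lambda R$. These give the first two inequalities.

For the last one, use $r_j=\rho^jr_0^{1-j}$ for $j\le k$, together with $k\ge2$:

$$
\sigma_0=\prod_{j=1}^k\Big(\frac\Lambda{r_j}\Big)^{2^{j-1}}\le\Lambda^{2^k-1}\rho^{-a}r_0^2=\Lambda^{2^k-1-a}\,T^{-1/2}r_0^2 .
$$

Since $a\ge2^k+1$, this proves (11). In particular, $\sigma_j\le r_j/\Lambda$ for all $j$.

*Step 2: controlled polynomials.* For each $i$ we define polynomials $\Pi^i_t$, determined by $\boldsymbol\zeta_{..t}$, starting from $\Pi^i_0=1$. Let $\tau$ be the first stage at which, for some $i$ and $j$, a coefficient of degree $j$ of $\Pi^i_t-1$ exceeds $\theta r_j$ in absolute value. For $t\ge\tau$, set $\Pi^i_{t+1}=\Pi^i_t$.

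For $t<\tau$, write $\Pi^i_t=1+\sum_\alpha\kappa_\alpha u^\alpha$ and set

$$
B=-\sum_{1\le|\alpha|\le K}\sigma_{|\alpha|-1}\operatorname{sgn}(\kappa_\alpha)\,u^\alpha .
$$

Consider the partition that matches the current conditional law with $\mu_{t+1}$. Let $S$ be the cell that contains $\boldsymbol\zeta_{t+1}-\boldsymbol\zeta_t$, and let $z=\boldsymbol\zeta_{t+1}-\boldsymbol\zeta_t-m_S$. Apply Lemma 4.2 to $(\Pi^i_t,B)$ and the two centered conditional laws on $S$, and put

$$
\Pi^i_{t+1}=\Pi^i_t+B+N^z.
$$

Before $\tau$, we have $\|\Pi^i_t\|_{j-k}\le2\sigma_j$ and $\|B\|_{j+1}\le\sigma_j$. By (9), a coefficient $\kappa(t)$ of degree $j$ of $\Pi^i_t-1$ therefore satisfies

$$
\kappa(t+1)=\kappa(t)-\sigma_{j-1}\operatorname{sgn}\kappa(t)+\epsilon_{t+1},\qquad|\epsilon_{t+1}|\le C_1\sigma_j,\qquad t<\tau.
$$

Here $\sigma_{-1}=0$, and the $\epsilon_t$ are martingale differences, which we set to zero for $t>\tau$. One step changes $\kappa$ by at most $2C_1r_j/\Lambda\le\theta r_j/2$. Hence

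$$
|\kappa(t)|\le2\theta r_j\qquad\text{for all }t\le T.\tag{12}
$$

*Step 3: stopping is unlikely.* For $j=0$, the maximal Azuma–Hoeffding inequality and (11) bound the probability that $|\kappa|$ ever exceeds $\theta r_0$ by

$$
2\exp\Big(-\frac{\theta^2\Lambda^2}{2C_1^2}\Big)\le2T^{-3}.
$$

Let $j\ge1$, and suppose that $\tau\le T$ and $\kappa(\tau)>\theta r_j$. Let $t_0<\tau$ be the last stage with $\kappa(t_0)\le0$. Then $\kappa(t_0+1)\le\theta r_j/2$, so

$$
\sum_{l=t_0+2}^{\tau}(\epsilon_l-\sigma_{j-1})>\frac{\theta r_j}2 .
$$

Put $\vartheta=2\sigma_{j-1}/(C_1\sigma_j)^2$. For each fixed $t_0$, Hoeffding's lemma shows that $\exp\big(\vartheta\sum_{l=t_0+2}^t(\epsilon_l-\sigma_{j-1})\big)$ is a supermartingale in $t$. The maximal inequality, a union bound over $t_0$ and (11) bound the probability of our event by

$$
T\exp(-\vartheta\theta r_j/2)\le T\exp(-\theta\Lambda/C_1^2)\le T^{-3}.
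$$

The case $\kappa(\tau)<-\theta r_j$ is symmetric. There are at most $C\ln T$ coefficients in all, so

$$
\mathbb P(\tau\le T)\le C/T.\tag{13}
$$

*Step 4: layers.* Let $c_i=1-2^{-i-1}$, so that $c_{-1}=0$, and put $f^i_t=c_i\Pi^i_t-c_{i-1}\Pi^{i-1}_t$. Define

$$
\tilde\pi^i_t=\delta_{\boldsymbol\zeta_t}*[f^i_t]_{R_i}\quad(0\le i\le I),\qquad
\tilde\pi^{I+1}_t=\big(1-c_I\Pi^I_t(0)\big)\,\delta_{\boldsymbol\zeta_t}.
$$

By (12), the coefficients of degree $j$ of $f^i_t-2^{-i-1}$ are bounded by $6\theta\,2^{-i}R_i^j$. By (10) and the choice of $\theta$, the density of $[f^i_t]_{R_i}$ lies between $0$ and $2^{-i}p_{R_i}$. Similarly, the mass of the last layer lies between $0$ and $2^{-I}\le1/T$.

The masses sum to one by telescoping. They are martingales because each $\Pi^i_t(0)$ is one. These measures thus meet all the requirements of Definition 3.1 except (i).

We next bound their defects. Let $t<\tau$ and $i\le I$. Relation (8) is linear, so on each cell the pair $(f^i_t,f^i_{t+1})$ satisfies the hypothesis of Lemma 4.3, with $M=CR_i^{k+3(K-k)/4}$. The defect of layer $i$ is an average over the cells of translates of the measure in that lemma. Its norm is therefore at most

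$$
CR_i^{-(K-k)/4}=CR_i^{-2a}\le C/T.
$$

The defect of the last layer has norm at most $3/T$. Indeed, its mass at stage $t+1$ is at most $1/T$, and both increments have conditional mean distance at most $\ln3$ from $m_S$; the masses balance on each cell, because $N^z$ is centered on each cell.

For $t\ge\tau$, each defect is the convolution of $\tilde\pi^i_t$ with the difference of two matched laws, so the norms sum to at most $3$. With (13), we conclude that the expected sum of the norms over all stages and layers is at most $C\ln T$.

*Step 5: truncation.* Set $\varrho_{I+1}=0$ and $\varrho_i=3R_i\ln T$ for $i\le I$. Let $\pi^i_t$ be the image of $\tilde\pi^i_t$ under the projection onto the ball with center $\boldsymbol\zeta_t$ and radius $\varrho_i$. The masses are unchanged, so this is a smoothing. The last layer is unchanged, and for $i\le I$,

$$
\|\pi^i_t-\tilde\pi^i_t\|_{\rm KR}\le2^{-i}R_i\int(|z|-3\ln T)_+\,p(z)\,dz\le\frac{C\rho}T.
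$$

Averaging and convolution with a law do not increase $\|\cdot\|_{\rm KR}$. The truncation therefore adds at most $C\rho\ln T$ to the sum of the defect norms. Finally,

$$
\bar\varrho=\sum_{i=0}^I2^{-i-1}\varrho_i=\tfrac32(I+1)\,\rho\ln T .
$$

Altogether, $\mathcal M\le C\rho\ln^2T\le CT^{\gamma_k}\ln^3T$. □

**Theorem 4.5.** *Let Conditions 1 and 2 hold, let the data be a random walk, and let $k\ge2$. Suppose that $\nu^n$ is $(k,h,\lambda)$-matched with $\mu_{t+1}$ for all $t<T$ and $n\in\mathcal N_t$. Then*

$$
\Delta Q\le C\,Lh\,T^{\gamma_k}\ln^3T,\tag{14}
$$

*where $C$ depends only on $d$, $k$ and $\lambda$. If the nodes of each stage all use the same rule, then $|\Delta Q|$ satisfies the same bound.*

*Proof.* Dividing the data by $h$ replaces $L$ by $Lh$, so we may take $h=1$. Lemma 4.4 and Corollary 3.6, applied to the scenario process and the policy $\widehat x$, give (14).

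If the rule depends only on the stage, the scenario process is itself a random walk. It satisfies Condition 3, and its optimal value is $\widehat v$. Since matching is symmetric, we may exchange the roles of the two processes and apply the same two results to the policy $x^*$. This bounds $v-\widehat v$. □

Cellwise matching gives a bound that is uniform in both the horizon and the branching.

**Corollary 4.6.** *Let the data be a random walk whose increments have a common density on $[0,1]^d$, lying between constants $f_->0$ and $f_+$. For all $k\ge2$ and $b\ge\binom{k+d}d$, there is a rule with at most $b$ points such that the tree using it at every node satisfies*

$$
|\Delta Q|\le C\,L\,b^{-1/d}\,T^{\gamma_k}\ln^3T
$$

*for every $T\ge2$ and every problem satisfying Conditions 1 and 2. Here $C$ depends only on $d$, $k$ and $f_+/f_-$.*

*Proof.* Let $m$ be the largest integer with $m^d\binom{k+d}d\le b$, and divide $[0,1]^d$ into $m^d$ equal cubes. By Tchakaloff's theorem in the form of Bayer and Teichmann [3], the conditional law on each cube shares its moments up to order $k$ with a law on at most $\binom{k+d}d$ points of that cube. Its covariance is at least $f_-/(12f_+m^2)$ times the identity. Apply Theorem 4.5 with $h=\sqrt d/m$ and $\lambda=f_-/(12df_+)$. □

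In this setting, testing against the distance to the support shows that every rule with $b$ points has $\omega\ge cb^{-1/d}$. The bounds of Remark 2.1(a) and (c) are then at least of order $b^{-1/d}T$ and $b^{-1/d}\sqrt T$. Corollary 4.6 keeps the same dependence on $b$, while the exponent of $T$ tends to zero as $k$ increases.

## 5 Lower bound for moment-matching trees

Theorem 5.2 below shows that $\gamma_k$ cannot be lowered. It rests on the following lemma, which limits how closely one walk can follow another without anticipating it. In this section, constants depend only on $\mu$, $\nu$ and $k$.

**Lemma 5.1.** *Let $\mu$ and $\nu$ be laws on $\mathbb R$ with a finite exponential moment. Suppose that their moments agree up to order $k\ge2$ and differ at order $k+1$. Let $(\eta_t)$ and $(z_t)$ be adapted to a filtration $(\mathcal H_t)$. Assume that $\eta_{t+1}$ has law $\mu$ and is independent of $\mathcal H_t$, and that $z_1,\dots,z_T$ are independent with law $\nu$. Put $U_t=\sum_{l=1}^t(\eta_l-z_l)$. If $T\ge3$, $\rho\ge\ln T$ and*

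$$
\mathbb P\Big(\max_{t\le T}|U_t|\le\rho\Big)\ge\frac12,
$$

*then $\rho\ge cT^{\gamma_k}$, for a constant $c>0$.*

*Proof.* Since $a_k\ge k+1$, we may assume that $\rho^{k+1}\le\sqrt T$. Let $\mathcal F_t=\sigma(z_1,\dots,z_t)$, and let $J_t$ be the indicator of $\{\max_{l\le t}|U_l|\le\rho\}$. For $0\le j\le k+1$, define

$$
\begin{aligned}
M_j(t)&=\mathbb E[J_tU_t^j\mid\mathcal F_t],&
D_j(t)&=\mathbb E[M_j(t+1)\mid\mathcal F_t]-M_j(t),\\
\sigma_j(t)^2&=\operatorname{Var}(M_j(t+1)\mid\mathcal F_t),&
\chi_j(t)&=\mathbb E[(J_t-J_{t+1})(U_t+\eta_{t+1})^j\mid\mathcal F_t].
\end{aligned}
$$

We have $|M_j|\le\rho^j$ and $\sigma_j\le\rho^j$. The sequence $J_t$ drops at most once, $\mu$ has an exponential moment, and $\rho\ge\ln T$. Therefore

$$
\sum_{t<T}\mathbb E|\chi_j(t)|\le\mathbb E\big(\rho+\max_t|\eta_t|\big)^j\le C\rho^j.\tag{15}
$$

Let $m_l$ and $m_l'$ be the moments of order $l$ of $\mu$ and $\nu$. Raise the identity $U_{t+1}+z_{t+1}=U_t+\eta_{t+1}$ to the power $j$, multiply by $J_{t+1}$ and condition on $\mathcal F_t$. Since $\eta_{t+1}$ is independent of $\mathcal H_t\supseteq\mathcal F_t$, we obtain

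$$
\sum_{i\le j}\binom ji\mathbb E\big[M_i(t+1)z_{t+1}^{j-i}\mid\mathcal F_t\big]=\sum_{i\le j}\binom ji m_{j-i}M_i(t)-\chi_j(t).
$$

The conditional expectation on the left equals $m'_{j-i}(M_i(t)+D_i(t))$ plus a conditional covariance. This covariance vanishes for $i=j$ and is bounded by $C\sigma_i(t)$ otherwise. Put $\delta=m_{k+1}-m'_{k+1}\ne0$. The lower moments agree, so induction on $j$ gives

$$
\big|D_j(t)-\mathbf 1\{j=k+1\}\,\delta M_0(t)\big|\le C\sum_{i<j}\sigma_i(t)+C\sum_{i\le j}|\chi_i(t)|.\tag{16}
$$

Let $S_j$ be the largest of $T^{-1/2}$ and the numbers $\big(\frac1T\sum_{t<T}\mathbb E\sigma_i(t)^2\big)^{1/2}$, $i\le j$. We have $\rho^j/T\le T^{-1/2}$ for $j\le k+1$. Thus (15), (16) and the Cauchy–Schwarz inequality yield

$$
\frac1T\sum_{t<T}\mathbb E\big|D_j(t)-\mathbf 1\{j=k+1\}\,\delta M_0(t)\big|\le CS_{j-1},\qquad1\le j\le k+1.\tag{17}
$$

Take first $j=k+1$. We have $\mathbb EM_0(t)\ge\frac12$, and $|\sum_t\mathbb ED_{k+1}(t)|=|\mathbb EM_{k+1}(T)|\le\rho^{k+1}\le TS_k$. Hence (17) gives $|\delta|/2\le CS_k$, that is,

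$$
S_k\ge c.\tag{18}
$$

Now let $j\le k$. We have

$$
\mathbb EM_j(t+1)^2=\mathbb E\big(M_j(t)+D_j(t)\big)^2+\mathbb E\sigma_j(t)^2\ge\mathbb EM_j(t)^2-2\rho^j\,\mathbb E|D_j(t)|+\mathbb E\sigma_j(t)^2 .
$$

Summing over $t$ gives

$$
\sum_{t<T}\mathbb E\sigma_j(t)^2\le\rho^{2j}+2\rho^j\sum_{t<T}\mathbb E|D_j(t)|.
$$

For $j=0$, we have $D_0=-\chi_0$ and $\sum_t\mathbb E\chi_0(t)\le1$, so $S_0^2\le3/T$. For $1\le j\le k$, we use (17) and $S_{j-1}\le\rho^j$ to get $S_j^2\le C\rho^jS_{j-1}$. Raising this to the power $2^{j-1}$ and iterating, we find

$$
S_k^{2^k}\le C\rho^{a_k}S_0\le C\rho^{a_k}T^{-1/2}.
$$

With (18), this gives $\rho^{a_k}\ge c\sqrt T$, which is the claim. □

**Theorem 5.2.** *Let the data be a random walk whose increments have a common law $\mu$ with a finite exponential moment, and let every node use the rule $\nu$. Suppose that $\mu$ and $\nu$ share all moments up to order $k\ge2$, but not all moments of order $k+1$. For every sufficiently large $T$, there is a problem satisfying Conditions 1 and 2, with $L=1$ and finitely many feasible decisions, for which*

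$$
\Delta Q\ge cT^{\gamma_k}.
$$

*Proof.* Let $Z_T=\{0\}\times(\operatorname{supp}\nu)^T$ and

$$
D(y;\xi)=\max_{1\le t\le T}|\xi_t-y_1-\dots-y_t|.
$$

For a law $P$ on $Z_T$, let $\Gamma(P)$ be the infimum of $\mathbb E\,D(y;\boldsymbol\xi)$ over the randomized policies whose decision sequence $y$ has law $P$. A randomized policy may use an auxiliary variable that is independent of $\boldsymbol\xi$. The function $\Gamma$ is finite, because a policy may ignore the data. It is convex, because policies can be mixed.

Let $\widehat P=\delta_0\otimes\nu^{\otimes T}$. Choose a unit vector along which the projections of $\mu$ and $\nu$ have different moments of order $k+1$. For any randomized policy with law $\widehat P$, Lemma 5.1 applies to the projections of the $\boldsymbol\eta_t$ and the $y_t$. Take $\rho$ equal to half the lower bound of that lemma, which exceeds $\ln T$ for large $T$. Then $D>\rho$ with probability at least $\frac12$. Hence $\Gamma(\widehat P)\ge cT^{\gamma_k}$.

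The law $\widehat P$ lies in the relative interior of the simplex, so $\Gamma$ has a subgradient $f:Z_T\to\mathbb R$ there. Define

$$
q(y;\xi)=f(y)-D(y;\xi).
$$

Conditions 1 and 2 hold with $L=1$. If $P$ is the law of $x^*(\boldsymbol\xi)$, the subgradient inequality gives

$$
v\le\int f\,dP-\Gamma(P)\le\int f\,d\widehat P-\Gamma(\widehat P).
$$

On the tree, the decisions $y_t=\boldsymbol\zeta_t-\boldsymbol\zeta_{t-1}$ have law $\widehat P$ and make $D$ vanish. Thus $\widehat v\ge\int f\,d\widehat P$, and $\Delta Q\ge\Gamma(\widehat P)$. □

The problem obtained in this proof depends on $T$ and on the rule, so the theorem is a statement about the worst case in the class.

**Corollary 5.3.** *Let $\boldsymbol\xi_t$ be a standard one-dimensional Brownian motion at time $t/T$, and let the tree have the equally weighted increments $\pm T^{-1/2}$. For large $T$, the supremum of $|\Delta Q|$ over the problems satisfying Conditions 1 and 2 with $L=1$ lies between $cT^{-8/17}$ and $CT^{-8/17}\ln^3T$.*

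*Proof.* The standard normal law and the uniform law on $\{-1,1\}$ share three moments and have different fourth moments. Apply Theorems 4.5 and 5.2 with $\gamma_3=1/34$, and divide the data and the revenue by $\sqrt T$. □

For problems without decisions, the coupling of Komlós, Major and Tusnády [14] gives an error of $O(T^{-1/2}\ln T)$. The additional power $T^{1/34}$ is therefore caused by the decisions.

## 6 Conclusion

Adding the absolute node errors of a scenario tree can greatly overstate its optimal-value error. For deterministic constraints, revenues that are Lipschitz in the maximum norm and nonexpansive Markov data, Theorem 3.4 allows the node errors to be measured after smoothing, at a cost that is not summed over the stages.

For random walks with light-tailed, nondegenerate increments, and for a fixed rule that matches exactly $k\ge2$ moments, Theorems 4.5 and 5.2 determine the worst-case error to be $T^{\gamma_k}$ up to a factor $\ln^3T$. Each additional matched moment more than halves the exponent, although the constant depends on $k$. These results reduce the branching needed for a given accuracy. The number of scenarios remains exponential in $T$.

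We have not determined the exact logarithmic factor, or a bound on $v-\widehat v$ of the same order when the rule varies within a stage. Constraints that involve the data, and increments whose law depends on the state, also lie outside Theorem 4.5.
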